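# The Euclidean Group Has Maximal Dimension for Uniformly Equivariant PDO Convolutions on a Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

PDO-eConvs (Shen et al., 2020) discretize transformed partial differential operators (PDOs) and are equivariant to rotations up to an error $O(h^2)$, where $h$ is the mesh size. The continuous construction extends to $\mathbb R^n\rtimes S$ for every matrix Lie group $S$. We ask how large $S$ can be if the equivariance error of a consistent discrete layer must tend to zero uniformly over the group.

For images sampled on any lattice, we prove that $\dim S\le n(n-1)/2$, even if the layer is nonlinear or nonlocal. The Euclidean group therefore has the largest possible dimension. The same bound holds for nonperiodic sampling sets whose transformed windows contain boundedly many samples. On lattices we classify all connected groups that attain the bound, and give them filters with uniform error $O(h^2)$ for smooth, point-sampled inputs. The Galilei group occurs in every dimension. The Lorentz group occurs exactly in spacetime dimension at most four, although quasicrystal sampling supports it in every dimension.

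## 1. Introduction

A convolutional layer commutes with shifts of the pixel grid. Cohen & Welling (2016) extended this property to quarter turns and reflections, and Hoogeboom et al. (2018) obtained sixfold symmetry on a hexagonal grid. In both cases the transformations must map the grid to itself.

Shen et al. (2020) removed this requirement. They transform a PDO by each orthogonal matrix, which gives a layer exactly equivariant to the Euclidean group $E(n)$. Replacing derivatives by finite differences on planar images then costs an equivariance error $O(h^2)$.

It is natural to try the same method on shears, squeezes or changes of velocity. The continuous construction works for any invertible matrix. So does the discretization, but its error constant depends on the matrix. For rotations, one constant serves the whole group. Without such uniformity, every resolution may leave some transformations with an error of order one. We therefore ask for which groups the error tends to zero uniformly.

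Like the error estimate of Shen et al., our results concern a single layer and smooth inputs, and ignore image boundaries. We make four contributions.

- We determine the optimal discretization error for each matrix, up to constant factors. Uniform equivariance is either impossible or achievable with error $O(h^s)$, for any prescribed $s$ (Theorems 1 and 2).
- We prove that uniform equivariance forces $\dim S\le\binom n2=\dim O(n)$. This holds on every lattice, and on every sampling set with bounded window counts (Theorem 3).
- We classify the connected groups attaining this bound on a lattice. They are the Cayley–Klein groups that satisfy explicit arithmetic conditions (Theorem 4). Every Cayley–Klein group becomes possible on a suitable quasicrystal (Theorem 5).
- For volume-preserving maps on $\mathbb Z^n$ and sufficiently smooth inputs, the best error averaged over the space of lattices is $\Theta(h^n)$. In the plane this is again the quadratic order (Theorem 6).

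## 2. Prior and Related Work

### 2.1 Equivariant CNNs

Jenner & Weiler (2022) characterized equivariant PDOs between general feature fields. Discretization errors have been bounded on the sphere (Shen et al., 2021), for 3D rotations (Shen et al., 2022), and for Fourier-parametrized filters (Xie et al., 2021). These bounds concern compact groups of rotations and reflections.

Architectures for noncompact groups include those of MacDonald et al. (2022) and Li et al. (2024), and Garbarz (2026) derives Lorentz-steerable kernels. We know of no earlier bound on the size of a group that can be discretized uniformly.

Our filters use standard local polynomial reproduction (Wendland, 2005). Choosing a few distant pixels to suit an anisotropic geometry is familiar from Fehrenbach & Mirebeau (2014).

### 2.2 The Relationship between Sampling Sets and Matrix Groups

The closest earlier result is due to Solan, Solomon & Weiss (2017). Answering a question of Gowers, they showed that no set meets every ellipsoid of a given volume in a bounded, nonzero number of points. They also treated groups generated by a diagonal flow and its expanding horospherical subgroup. Their Question 5.6 asks which other families of shapes admit such a set. Theorem 3 excludes the ellipsoids generated by every group of dimension above $\binom n2$, and this threshold is sharp. The first step of Lemma 2 adapts their argument of compressing points one at a time.

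The number $\binom n2$ also bounds the dimension of a space of matrices with no nonzero eigenvalue in the ground field (Quinlan, 2011; de Seguins Pazzis, 2013). The latter paper classifies the extremal spaces, whose block structure resembles ours. These theorems do not apply here, because our Lie algebras can have nonzero real eigenvalues and need not be defined over $\mathbb Q$. We do borrow a perturbation argument from the theory of matrix spaces of bounded rank (Flanders, 1962), which de Seguins Pazzis (2014) connected to these problems.

The link between small values of quadratic forms and bounded families of lattices is classical (Cassels & Swinnerton-Dyer, 1955; Margulis, 1989). Saravani & Aslanbeigi (2014) study the voids that boosts open in spacetime lattices, and Boyle & Mygdalas (2026) construct Lorentzian quasicrystals. Theorem 5 combines the model sets of Y. Meyer (1972) with the usual Galois-conjugation construction of cocompact arithmetic groups.

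## 3. Mathematical Framework

### 3.1 Prior Knowledge

**Sampling Sets.** Let $\Lambda\subset\mathbb R^n$ be closed and discrete. A digital image is the restriction of a smooth function to $h\Lambda$. Write $B_R$ for the closed ball of radius $R$ about the origin. For $A\in GL(n,\mathbb R)$, let
$$\rho(A)=\sup_{y}\operatorname{dist}(y,A^{-1}\Lambda)$$
be the covering radius of $A^{-1}\Lambda$.

We call a Lie subgroup $S\subset GL(n,\mathbb R)$ **admissible** on $\Lambda$ if $\sup_{A\in S}\rho(A)<\infty$. We call $\Lambda$ **regular** for $S$ if there are $R$ and $M$ such that
$$1\le\#\big(\Lambda\cap(x+AB_R)\big)\le M\qquad\text{for all }x\in\mathbb R^n,\ A\in S.\tag{1}$$
In (1) we also allow multisets, counted with multiplicity. Neither notion depends on the Euclidean norm, since any bounded set is covered by finitely many translates of a ball. Both terms apply to a Lie algebra $\mathfrak s$ through the group generated by $\exp\mathfrak s$.

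**Lattices.** For a full-rank lattice $L$, let $\lambda(L)$ be the length of a shortest nonzero vector, $\operatorname{cov}(L)$ its covering radius, and $L^*$ its dual. We use two standard facts.

- **(G1)** $\frac12\le\operatorname{cov}(L)\,\lambda(L^*)\le\frac n2$ (Banaszczyk, 1993).
- **(G2)** $\lambda(L)^n$ is at most a constant times the covolume of $L$. In a family of lattices of fixed covolume, $\operatorname{cov}$ is bounded if and only if $\lambda$ is bounded away from zero. Both statements follow from Minkowski's theorems (Cassels, 1959).

When $\Lambda$ is a lattice in $V=\mathbb R^n$, a vector is *rational* if it lies in $\mathbb Q\Lambda$. A subspace is rational if it is spanned by such vectors. For a subspace $U$, we write $\mathfrak s|_U$ and $\mathfrak s|_{V/U}$ for the algebras induced on $U$ and $V/U$ by those $X\in\mathfrak s$ that preserve $U$.

**Lemma 1.** *Let $\Lambda$ be a lattice.*

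*(a) $S$ is admissible if and only if $|\det A|=1$ on $S$ and*
$$\inf\{|Av|:A\in S,\ v\in\Lambda\setminus\{0\}\}>0.\tag{2}$$
*In that case $\Lambda$ is regular for $S$.*

*(b) If $\mathfrak s$ is admissible and $U$ is rational, then $\mathfrak s|_U$ and $\mathfrak s|_{V/U}$ are admissible on $\Lambda\cap U$ and $\Lambda/(\Lambda\cap U)$. In particular, their elements are traceless.*

**Proof.** (a) The covolume of $A^{-1}\Lambda$ is at most the volume of $B_{\rho(A)}$. Admissibility thus bounds $|\det A|^{-1}$ on a group, which forces $|\det A|=1$. The equivalence now follows from (G2). By (2), the lattices $A^{-1}\Lambda$ are uniformly separated, which gives the upper bound in (1).

(b) Condition (2) passes to $U$. By (G2) it bounds $|\det(A|_U)|$ from below on a group, so this determinant has modulus one and (a) applies. For the quotient, projection does not increase the covering radius. ∎

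### 3.2 Group Equivariant Differential Operators

Fix a nonzero real polynomial $H$ of degree $k$, with top-degree part $H_k$. Define
$$\Psi[r](x,A)=H(\nabla_y)\big[r(x+Ay)\big]\Big|_{y=0}=H(A^\top\nabla)[r](x).$$
For orthogonal $A$ this is the input layer of Shen et al. Let $\pi_{x,A}[f](y)=f(A^{-1}(y-x))$ be the pattern $f$ placed at position $x$ in the frame $A$. Equivariance to $\mathbb R^n\rtimes S$ amounts to the identity
$$\Psi\big[\pi_{x,A}[f]\big](x,A)=H(\nabla)f(0)=\Psi[f](0,I).$$

A **discretization** is any rule $\tilde\Psi_h[r](x,A)$ that depends on $r$ only through its samples on $h\Lambda$. It may be nonlinear and may use all samples.

Fix an integer $s\ge1$ and put $\|f\|=\max_{|\alpha|\le k+s}\sup|\partial^\alpha f|$. The approximation error and the equivariance error are
$$a_h(A)=\sup_{x,\ \|f\|\le1}\Big|\tilde\Psi_h\big[\pi_{x,A}[f]\big](x,A)-H(\nabla)f(0)\Big|,$$
$$\mathcal E_h(A)=\sup_{x,\ \|f\|\le1}\Big|\tilde\Psi_h\big[\pi_{x,A}[f]\big](x,A)-\tilde\Psi_h[f](0,I)\Big|.$$
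A discretization is **consistent** if $a_h(I)\to0$ as $h\to0$. This excludes the zero layer. The triangle inequality gives
$$\mathcal E_h(A)\le a_h(A)+a_h(I),\qquad a_h(A)\le\mathcal E_h(A)+a_h(I).\tag{3}$$

To compare with Shen et al., take a linear discretization and $G\in S$, and set $f(y)=r(G^{-1}x+G^{-1}Ay)$. Then
$$\big|\tilde\Psi_h[\pi_{0,G}[r]](x,A)-\tilde\Psi_h[r](G^{-1}x,G^{-1}A)\big|\le2\|f\|\sup_S\mathcal E_h .$$
If $S\subset O(n)$, then $\|f\|\le C\|r\|$. So the bound $\sup_S\mathcal E_h=O(h^2)$ extends the estimate in their Theorem 2 to a general group.

### 3.3 Approximation Error of Equivariance

In this subsection, $c,C>0$ depend only on $n$, $H$ and $s$.

**Theorem 1.**

*(a) Some linear discretization, using at most $m=\binom{n+k+s-1}{n}$ samples per output, satisfies $a_h(A)\le C\min\{1,h\rho(A)\}^s$. If $\Lambda$ is a lattice, it is a convolution on $h\Lambda$ for each $A$.*

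*(b) Every discretization satisfies $a_h(A)\ge c\min\{1,h\rho(A)\}^s$.*

*On a lattice, the lower bound also has the following two forms.*

*(c) If $\partial_uH_k\ne0$ for every $u\neq0$, then (b) holds with the supremum restricted to the grid point $x=0$.*

*(d) If the layer receives samples of $\varphi*r$ in place of $r$, for any real $\varphi\in L^1$, then $a_h(A)\ge c$ whenever $h\rho(A)\ge C$.*

The polynomial of Shen et al. satisfies the condition in (c) whenever its $\partial_{xxyy}$ coefficient is nonzero. Part (d) shows that anti-aliasing does not remove the obstruction.

**Proof.** (a) If $h\rho(A)>1$, output zero. Otherwise fix nodes $z_1,\dots,z_m$ that are unisolvent for polynomials of degree below $k+s$. There is $\eta>0$ such that moving each node by at most $\eta$ keeps the interpolation matrix invertible, with uniformly bounded inverse.

Put $\delta=h\rho(A)/\eta$. The set $A^{-1}(h\Lambda-x)$ contains points $y_i$ with $|y_i-\delta z_i|\le\eta\delta$. The values of $f(y)=r(x+Ay)$ at these points are samples. Let $Lf$ be their interpolating polynomial, and output $H(\nabla)[Lf](0)$.

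Let $T$ be the Taylor polynomial of $f$ at $0$ of degree $k+s-1$. Then $|(f-T)(y_i)|\le C\delta^{k+s}\|f\|$ and $Lf-T=L(f-T)$. After rescaling by $\delta$, the derivatives of $Lf-T$ of order $j\le k$ at $0$ are at most $C\delta^{k+s-j}\|f\|$. This proves the bound. On a lattice, the same $y_i$ can be used for every $x\in h\Lambda$.

(b) If $\|f\|\le1$ and all samples of $\pi_{x,A}[f]$ vanish, the layer cannot distinguish $f$ from $0$. Hence
$$a_h(A)\ge\tfrac12|H(\nabla)f(0)|.\tag{4}$$
Let $\psi$ be a smooth cutoff supported in $B_1$ and equal to $1$ near $0$. Put $\delta=\min\{1,h\rho(A)/2\}$, and choose $x$ so that $x+AB_\delta$ misses $h\Lambda$. Set
$$f(y)=\delta^{k+s}g(y/\delta)\tag{5}$$
with $g=H_k\psi$. Then $\|f\|\le\|g\|$ and $H(\nabla)f(0)=\delta^sH_k(\nabla)H_k$. For any nonzero real homogeneous polynomial $J=\sum c_\alpha y^\alpha$, we have $J(\nabla)J=\sum\alpha!\,c_\alpha^2>0$. Apply (4) to $f/\|g\|$.

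(c) Write a shortest nonzero vector of $(hA^{-1}\Lambda)^*$ as $\xi=u/\ell$ with $|u|=1$. By (G1), $\ell\ge2h\rho(A)/n$. Put $\delta=\min\{1,\ell\}$, $\tau=\ell/\delta\ge1$ and $J=\partial_uH_k$. Use (5) with
$$g(z)=\tau\sin(2\pi u\cdot z/\tau)\,J(z)\,\psi(z).$$
The norm $\|g\|$ is bounded independently of $u$ and $\tau$. The function $f$ has the factor $\sin(2\pi\xi\cdot y)$, so it vanishes on $hA^{-1}\Lambda$. It vanishes to order $k$ at $0$, and
$$H(\nabla)f(0)=2\pi\delta^sH_k(\nabla)\big[(u\cdot y)J\big]=2\pi\delta^sJ(\nabla)J.$$
By compactness of the unit sphere, this is at least $c\delta^s$. Normalize $f$ and apply (4) with $x=0$.

(d) Fix $\omega\in\mathbb R^n$ with $H(i\omega)\ne0$, and put $\omega'=\omega+2\pi\xi$ with $\xi$ as in (c). If $h\rho(A)$ is large enough, then $|\omega'-\omega|\le1$ and $|H(i\omega')|\ge|H(i\omega)|/2$.

Consider $F(y)=\alpha e^{i\omega\cdot y}+\alpha'e^{i\omega'\cdot y}$. The two exponentials in $F\circ A^{-1}$ agree on $h\Lambda$, and convolution with $\varphi$ multiplies each by a constant. We can thus choose coefficients with $|\alpha|+|\alpha'|=1$ so that all filtered samples vanish.

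Since $\omega\ne\omega'$, the two terms of $H(\nabla)F$ have the same phase at some point $y_0$. There $|H(\nabla)F(y_0)|\ge|H(i\omega)|/2$. The argument for (4) now applies at $x=Ay_0$ to the normalized real or imaginary part of $F(y_0+\cdot)$. ∎

**Theorem 2.** *The following are equivalent.*

1. *$S$ is admissible on $\Lambda$.*
2. *Some consistent linear discretization with at most $m$ samples per output has $\sup_S\mathcal E_h=O(h^s)$.*
3. *Some consistent discretization has $\sup_S\mathcal E_h\to0$.*

*If these fail, every consistent discretization has $\liminf_{h\to0}\sup_S\mathcal E_h\ge c$.*

**Proof.** Theorem 1(a) and (3) show that 1 implies 2, and clearly 2 implies 3. If 1 fails, then for each $h$ some $A\in S$ has $h\rho(A)\ge1$. Theorem 1(b) and (3) give $\mathcal E_h(A)\ge c-a_h(I)$. ∎

The filters in Theorem 1(a) depend linearly on the coefficients of $H$, so all frames share the same parameters. Their number of taps is bounded, but for large $A$ the taps may be far apart in pixel coordinates.

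## 4. The Largest Admissible Groups

### 4.1 The Dimension Bound

We remove one spatial dimension at a time. A slice of a lattice in an irrational direction need not be a lattice, so the induction is carried out for regular multisets. Write $\mathfrak su=\{Xu:X\in\mathfrak s\}$ and $\mathfrak s_u=\{X\in\mathfrak s:Xu=0\}$.

**Lemma 2.** *Suppose a Lie algebra $\mathfrak s\subset\operatorname{End}(V)$ has a regular multiset, where $\dim V\ge1$. Then there are $u\ne0$ and a decomposition $V=W\oplus\mathbb Ru$ such that $\mathfrak su\subset W$ and $\mathfrak s_uV\subset W$. The restriction of $\mathfrak s_u$ to $W$ is injective, and its image has a regular multiset in $W$.*

**Proof.** Let $S$ be the group generated by $\exp\mathfrak s$, and let $\Lambda,R,M$ be as in (1). Call $u$ *generic* if $\dim\mathfrak su$ is maximal. The generic vectors form a nonempty open cone.

*Step 1: some generic $u$ satisfies $u\notin\mathfrak su$.* Suppose not. Then every generic $u$ satisfies $Xu=u$ for some $X\in\mathfrak s$, and so $\exp(-tX)u\to0$ as $t\to\infty$. Choose a closed ball $D$ of radius $R$ that consists of generic vectors and is disjoint from $B_1$.

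We claim that for every $j\ge0$ and $\varepsilon>0$, some $A\Lambda$ with $A\in S$ has at least $j$ points in $B_\varepsilon$. This is trivial for $j=0$. Assume it for $j$, and fix $\varepsilon$. By compactness there are $A_1,\dots,A_l\in S$ such that each $u\in D$ has $|A_iu|<\varepsilon$ for some $i$. Put
$$\varepsilon'=\min\{1,\ \varepsilon/\max_i\|A_i\|_{\rm op}\},$$
and choose $A$ so that $A\Lambda$ has at least $j$ points in $B_{\varepsilon'}$. By (1), $A\Lambda$ has a further point in $D$. A suitable $A_i$ maps all these points into $B_\varepsilon$, which proves the claim for $j+1$.

Taking $j=M+1$ and $\varepsilon=R$ contradicts (1). We may therefore fix a generic $u\notin\mathfrak su$ and a hyperplane $W\supset\mathfrak su$ with $u\notin W$.

*Step 2: $\mathfrak s_uV\subset\mathfrak su$.* Choose $Y_1,\dots,Y_d\in\mathfrak s$ so that the $Y_iu$ form a basis of $\mathfrak su$. Suppose that $X\in\mathfrak s_u$ and $Xv\notin\mathfrak su$. For small $t\ne0$, the vectors
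$$Y_1(u+tv),\ \dots,\ Y_d(u+tv),\quad t^{-1}X(u+tv)=Xv$$
are independent and lie in $\mathfrak s(u+tv)$. This contradicts the maximality of $d$.

Thus elements of $\mathfrak s_u$ preserve $W$. They also kill $u$, so they are determined by their restrictions to $W$.

*Step 3: projecting a slab.* Change the norm so that $u$ is a unit vector orthogonal to $W$, and adjust $R$ and $M$. Let $\Lambda'$ be the projection to $W$ of $\Lambda\cap(W+[-R,R]u)$, with multiplicities.

Every $A$ in the group generated by $\exp\mathfrak s_u$ fixes $u$ and preserves $W$. For $x\in W$, the number of points of $\Lambda'$ in $x+A(B_R\cap W)$ therefore equals the number of points of $\Lambda$ in $x+AZ$, where
$$Z=(B_R\cap W)+[-R,R]u.$$
The cylinder $Z$ contains $B_R$ and is covered by finitely many translates of $B_R$. Hence $\Lambda'$ is regular. ∎

**Theorem 3.** *If a Lie subgroup $S\subset GL(n,\mathbb R)$ has a regular set, then $\dim S\le\binom n2$. In particular, if $\dim S>\binom n2$, then on every lattice every consistent discretization satisfies*
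$$\liminf_{h\to0}\ \sup_{A\in S}\mathcal E_h(A)\ge c>0.$$

**Proof.** We prove the bound for Lie algebras with regular multisets by induction on $n$. The case $n=0$ is trivial. For $n\ge1$, Lemma 2 gives
$$\dim\mathfrak s=\dim\mathfrak su+\dim\mathfrak s_u\le(n-1)+\binom{n-1}2=\binom n2.$$
The second statement follows from Lemma 1(a) and Theorem 2. ∎

The group $O(n)$ attains the bound on every lattice. For general sets, the upper bound $M$ in (1) cannot simply be dropped. Bambah & Woods (1971) constructed discrete sets that meet every convex body of volume one, and $SL(n,\mathbb R)$ is admissible on these.

### 4.2 The Groups That Attain the Bound

Take a flag $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_l=V$ and a nondegenerate quadratic form $Q_i$ on each $V_i/V_{i-1}$. The associated **Cayley–Klein algebra** consists of all $X$ that preserve the flag and induce an element of $\mathfrak{so}(Q_i)$ on each quotient. In an adapted basis it is
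$$\begin{pmatrix}\mathfrak{so}(Q_1)&*&*\\&\ddots&*\\0&&\mathfrak{so}(Q_l)\end{pmatrix}.$$
Its dimension is $\binom n2$ for all block sizes. We call the corresponding connected group a Cayley–Klein group.

**Theorem 4.** *Let $\Lambda$ be a lattice, and let $S$ be connected of dimension $\binom n2$. Then $S$ is admissible if and only if it is a Cayley–Klein group whose subspaces $V_i$ are rational and whose forms satisfy*
$$\inf\{|Q_i(v)|:v\in\Lambda_i\setminus\{0\}\}>0,\qquad\Lambda_i=(\Lambda\cap V_i)/(\Lambda\cap V_{i-1}).\tag{6}$$

We first prove two lemmas. The first is classical and treats a single block. The second shows that an extremal algebra stays large on almost every subspace.

**Lemma 3.** *For nondegenerate $Q$, the algebra $\mathfrak{so}(Q)$ is admissible on a lattice $\Lambda$ if and only if $|Q|$ is bounded away from zero on $\Lambda\setminus\{0\}$.*

**Proof.** The inequality $|Q(v)|=|Q(Av)|\le C|Av|^2$ and Lemma 1(a) give sufficiency. Necessity is trivial for definite $Q$.

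For indefinite $Q$, choose the norm so that $Q(v)=|v_+|^2-|v_-|^2$ in an orthogonal splitting. Write $v=ae_++be_-$ with unit vectors $e_\pm$ in the two summands. Boosts in the plane of $e_\pm$ send $v$ to vectors of squared length
$$\tfrac12\big(e^{-2t}(a+b)^2+e^{2t}(a-b)^2\big).$$
The infimum over $t$ is $|Q(v)|$, so (2) gives the claim. ∎

**Lemma 4.** *Let $\mathfrak s$ be admissible on a lattice, with $\dim\mathfrak s=\binom n2$, and let $1\le p\le n$. For a dense open set of independent tuples $(u_1,\dots,u_p)$, with span $P$,*
$$\dim\{X\in\mathfrak s:XP=0\}\le\binom{n-p}2,\qquad\dim\mathfrak s|_P\ge\binom p2.$$

**Proof.** Apply Lemma 2 $p$ times. This gives a tuple whose common annihilator in $\mathfrak s$ acts faithfully on a space of dimension $n-p$ and has a regular multiset there. By the proof of Theorem 3, the first inequality holds for this tuple. It then holds on the dense open set where $X\mapsto(Xu_1,\dots,Xu_p)$ has maximal rank.

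The requirement $XP\subset P$ imposes at most $p(n-p)$ linear conditions. Hence
$$\dim\mathfrak s|_P\ge\binom n2-p(n-p)-\binom{n-p}2=\binom p2.\qquad∎$$

**Proof of Theorem 4.** Suppose $S$ has the stated form. Its elements have determinant one. A nonzero $v\in\Lambda$ lies in $V_i\setminus V_{i-1}$ for some $i$, and $Q_i$ takes the same value on the classes of $v$ and $Av$. So (6) implies (2), and $S$ is admissible.

For the converse we use induction on $n$. The case $n=1$ is trivial, so let $n\ge2$.

*Step 1: a local invariant.* A nonzero rational vector $u$ cannot lie in $\mathfrak su$, since $Xu=u$ would contradict (2). Rational vectors are dense and the condition $\mathfrak su=V$ is open. Therefore $\dim\mathfrak su\le n-1$ for every $u$.

By Lemma 4 with $p=1$, some rational $u_0$ has $\dim\mathfrak su_0=n-1$. Then $V=\mathfrak su_0\oplus\mathbb Ru_0$. Choose $Y_1,\dots,Y_{n-1}\in\mathfrak s$ so that the $Y_iu_0$ span $\mathfrak su_0$. The map
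$$\Theta(t,a)=e^t\exp\Big(\sum_i a_iY_i\Big)u_0$$
is a local diffeomorphism at $0$. On a small open ball $O$ about $u_0$, define a smooth positive function by $Q(\Theta(t,a))=e^{2t}$.

At $u=\Theta(t,a)$ we have $\partial_t\Theta=u$. The $n-1$ independent vectors $\partial_{a_i}\Theta$ lie in $\mathfrak su$, so they span it. Thus
$$dQ_u(u)=2Q(u),\qquad dQ_u(Xu)=0\qquad(u\in O,\ X\in\mathfrak s).\tag{7}$$

*Step 2: the invariant is a quadratic form.* Take a rational pair $(u,v)$ from Lemma 4 with $p=2$ and $u\in O$. Let $P$ be its span. There is a nonzero $X\in\mathfrak s|_P$, and it is traceless by Lemma 1(b).

Put $q(w)=\det(w,Xw)$ on $P$. This quadratic form is nonzero because $X$ is not scalar. The square of a traceless $2\times2$ matrix is scalar, so $dq_w(Xw)=\det(w,X^2w)=0$. Also $dq_w(w)=2q(w)$.

Where $q(w)\ne0$, the vectors $w$ and $Xw$ span $P$, and (7) shows that $d(q/Q)=0$. Such points are dense in the convex set $P\cap O$. Hence $q/Q$ is a nonzero constant there, and in particular $\partial_v^3Q(u)=0$.

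The pairs $(u,v)$ considered are dense in $O\times V$, so all third derivatives of $Q$ vanish on $O$. By the first identity in (7), $Q$ is the restriction of a quadratic form on $V$. The second identity is polynomial in $u$, so it holds on all of $V$. Thus $\mathfrak s$ preserves a nonzero quadratic form $Q$.

If $Q$ is nondegenerate, then $\mathfrak s=\mathfrak{so}(Q)$ by dimension, and Lemma 3 completes the proof. Otherwise its radical $K$ is an $\mathfrak s$-invariant subspace of dimension $d$, where $0<d<n$.

*Step 3: the radical is rational.* Put $p=n-d+1$. Take a rational tuple from Lemma 4 whose span satisfies $P+K=V$. Then $P\cap K$ is a line $\mathbb Rw$, and $Q$ is nondegenerate on $P/\mathbb Rw$.

Each $X\in\mathfrak s|_P$ preserves $\mathbb Rw$ and induces an element of $\mathfrak{so}(Q)$ on $P/\mathbb Rw$. Both $X$ and this induced map are traceless, so $Xw=0$. The space of all maps with these properties has dimension
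$$\binom{p-1}2+(p-1)=\binom p2.$$
By Lemma 4, $\mathfrak s|_P$ is this entire space. In particular, it contains every linear map $P\to\mathbb Rw$ that kills $w$.

For any $\varepsilon>0$, Minkowski's convex body theorem gives a nonzero $v\in\Lambda\cap P$ within distance $\varepsilon$ of $\mathbb Rw$. Write $v=v'+bw$ with $v'\perp w$. If $v'\ne0$, choose $X:P\to\mathbb Rw$ with $Xw=0$ and $Xv'=-bw$. Then $\exp(X)v=v'$ has length at most $\varepsilon$. For small $\varepsilon$, this contradicts (2) for $\mathfrak s|_P$. Hence $v'=0$, and the line $P\cap K$ is rational.

Every line in $K$ equals $P\cap K$ for some real $p$-dimensional $P$ with $P+K=V$, and this intersection varies continuously with $P$. The rational tuples we used are dense. So rational lines are dense among the lines of $K$, and they span $K$.

*Step 4: induction.* By Lemma 1(b), $\mathfrak s|_K$ and $\mathfrak s|_{V/K}$ are admissible. Let $\mathfrak t$ be the algebra of all maps that preserve $K$ and induce elements of these two algebras. Then $\mathfrak s\subset\mathfrak t$, and Theorem 3 gives
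$$\binom n2\le\dim\mathfrak t=\dim\mathfrak s|_K+d(n-d)+\dim\mathfrak s|_{V/K}\le\binom d2+d(n-d)+\binom{n-d}2=\binom n2.$$
So $\mathfrak s=\mathfrak t$, and both induced algebras have maximal dimension. By induction they have the required form. Joining their flags gives the required form for $\mathfrak s$. ∎

Condition (6) can be made explicit. A nondegenerate form $Q_i$ satisfies it in exactly three cases:

1. $Q_i$ is definite.
2. $Q_i$ is indefinite in two variables, and both null lines have badly approximable slopes in a basis of $\Lambda_i$.
3. $Q_i$ is indefinite in three or four variables, and is a multiple of a rational form with no nontrivial rational zero.

Here $\alpha$ is badly approximable if $\inf|y|\,|x-\alpha y|>0$ over integers $x$ and $y\ne0$. Case 2 follows by factoring $Q_i$ into linear forms. Two published theorems show that there are no further cases. A nondegenerate indefinite form in at least three variables, not proportional to a rational form, takes values of arbitrarily small modulus at nonzero integer vectors (Margulis, 1989). An indefinite rational form in at least five variables has a nontrivial rational zero (A. Meyer's theorem; Serre, 1973, Ch. IV).

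## 5. Examples

### 5.1 Planar Images

On the pixel grid $\mathbb Z^2$, Theorems 3 and 4 list all nontrivial connected admissible groups:

- the conjugates of $SO(2)$;
- the shears along a fixed rational direction;
- the area-preserving squeezes along two fixed axes of badly approximable slope.

For example, the squeezes $\operatorname{diag}(e^t,e^{-t})$ have $\rho\ge e^{|t|}/2$, so they cannot be discretized uniformly. Now let
$$G=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad S=\{G^t:t\in\mathbb R\}.$$
This is the same group with its axes turned by about $31.7^\circ$. It preserves $x^2-xy-y^2$, which is a nonzero integer on $\mathbb Z^2\setminus\{0\}$. Hence it admits PDO convolutions with uniform error $O(h^2)$. The filter for $G^{t+1}$ can be obtained from the filter for $G^t$ by moving its taps by $G$.

### 5.2 Galilei and Lorentz Groups

Regard $\mathbb Z^n$ as the pixels of a video, with time as the last coordinate. The Galilei maps
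$$(x,t)\mapsto(Ux+tv,\ t),\qquad U\in SO(n-1),\ v\in\mathbb R^{n-1},$$
form a Cayley–Klein group with a rational flag and definite blocks. One error constant therefore serves all rotations and all velocities, in every dimension.

By Lemma 3 and the list in Section 4.2, **the Lorentz group $SO^+(n-1,1)$ is admissible on some lattice if and only if $n\le4$.** For $n=2,3,4$, take $\mathbb Z^n$ with the forms
$$x^2-2t^2,\qquad x^2+y^2-3t^2,\qquad x^2+y^2+z^2-7t^2.$$
The first has no nontrivial integer zero because $\sqrt2$ is irrational. For the other two, this follows by descent modulo $3$ and $8$, respectively.

### 5.3 Quasicrystal Sampling

Nonperiodic regular sets cannot raise the dimension bound, but they do remove the arithmetic conditions.

**Theorem 5.** *Every Cayley–Klein group has a regular set. In particular, the Lorentz group in every dimension admits a consistent discretization with uniform error $O(h^s)$ on a uniformly discrete sampling set.*

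**Proof.** Choose coordinates adapted to the flag in which each $Q_i$ is diagonal, with coefficients in $\{1,-\sqrt2\}$. Let $\sigma$ be the conjugation $\sqrt2\mapsto-\sqrt2$. Each conjugate form $Q_i^\sigma$ is positive definite.

Take a nonzero $v\in\mathbb Z[\sqrt2]^n$, and let $v_i$ be its last nonzero block. Then $Q_i(v_i)\,Q_i^\sigma(v_i^\sigma)$ is a nonzero integer. For $A\in S$, the $i$th block of $Av$ has the same $Q_i$-value as $v_i$. Since all coefficients have modulus at most $\sqrt2$,
$$1\le|Q_i(v_i)|\,Q_i^\sigma(v_i^\sigma)\le2\,|Av|^2\,|v^\sigma|^2.\tag{8}$$

The pairs $(v,v^\sigma)$ form a lattice in $\mathbb R^{2n}$. By (8) and Lemma 1(a), the group $\{A\oplus I:A\in S\}$ is admissible on it. Let $R$ bound the covering radii, and set
$$\Lambda=\{v\in\mathbb Z[\sqrt2]^n:|v^\sigma|\le R\}.$$
Every window $(x,0)+(A\oplus I)B_R$ contains a lattice point, so every window $x+AB_R$ meets $\Lambda$. For distinct $v,v'\in\Lambda$, inequality (8) gives $|A^{-1}(v-v')|\ge1/(2\sqrt2R)$. This proves uniform discreteness and the upper bound in (1). Theorem 2 supplies the discretization. ∎

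### 5.4 Average Error for Volume-Preserving Maps

For $n\ge2$, Theorem 3 excludes uniform equivariance to $SL(n,\mathbb R)$ on $\mathbb Z^n$. Averaging restores convergence, but only at a fixed order. The function $\rho$ is invariant under left multiplication by $SL(n,\mathbb Z)$. We therefore draw $A$ from a fundamental domain of $SL(n,\mathbb Z)\backslash SL(n,\mathbb R)$, with normalized Haar measure.

**Theorem 6.** *Let $n\geq 2$ and $\Lambda=\mathbb Z^n$. For every $s$, every consistent discretization and all small $h$, we have $\mathcal E_h(A)\ge c$ on a set of probability at least $ch^n$. If $s>n$, the equivariance error of the discretization in Theorem 1(a) is bounded by a function of mean $O(h^n)$.*

**Proof.** A Haar-random unimodular lattice has a nonzero vector shorter than $\varepsilon$ with probability $\Theta(\varepsilon^n)$ as $\varepsilon\to0$ (Kleinbock & Margulis, 1999, §7). Duality preserves Haar measure, so (G1) gives $\Pr[\rho(A)>t]=\Theta(t^{-n})$ as $t\to\infty$.

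On the event $h\rho(A)>1$, Theorem 1(b) and (3) give $\mathcal E_h(A)\ge c-a_h(I)$. This proves the first statement. For the second, when $s>n$,
$$\mathbb E\min\{1,h\rho\}^s=\int_0^1st^{s-1}\Pr[h\rho>t]\,dt\le Ch^n\int_0^1t^{s-1-n}\,dt=O(h^n).$$
Theorem 1(a) and (3) complete the proof. ∎

For area-preserving maps of planar images, no increase in filter size or in the smoothness index $s$ improves this average beyond the quadratic order.

## 6. Conclusion

The uniform error estimate behind PDO-eConvs extends to many noncompact groups, but on a lattice it extends to none of larger dimension than the Euclidean group. We classified the connected groups of that dimension for which it holds. Nonperiodic sampling with bounded window counts obeys the same dimension bound and admits every Cayley–Klein group.

Our constructions for noncompact groups assume point samples on an unbounded domain. We have not classified admissible groups of smaller dimension when $n\ge3$. We also leave open whether every connected group of dimension $\binom n2$ with a regular set is a Cayley–Klein group.
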